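# A Sharp Threshold on the Number of Random Features for Kernel Support Estimation

Claude

*Autonomous unpublished manuscript*

We determine how many random Fourier features are needed by the spectral support estimators of Rudi, De Vito, Verri and Odone. Let the input space be a compact subset of $\mathbb R^d$ with non-empty interior. Let the regularization parameter satisfy $m_n\to\infty$ and $m_n=o(n)$, and let $M_n\to\infty$ be the number of frequencies. For the Tikhonov, Landweber and cut-off filters at spectral level $1/m_n$, the estimator is Hausdorff consistent for every distribution if and only if $M_n/(\ln m_n)^a\to\infty$. The exponent is $a=d+1$ for the Abel kernel, $a=2s$ for the Sobolev kernel of index $s>d/2$, and $a=2d$ for the $\ell_1$-kernel. The lower bound rests on a Turán-type inequality for exponential sums in several variables.

**Keywords: support estimation, random Fourier features, separating kernels, lower bounds, Turán's lemma**

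## 1. INTRODUCTION

Support estimation asks for the set on which a distribution lives, given an independent sample [1]. One approach accepts a point when its reconstruction error in a kernel feature space is small. Hoffmann [2] proposed this rule for Kernel PCA. De Vito et al. [3] and Rudi et al. [4] extended it to general spectral filters and proved Hausdorff consistency for *separating* kernels. These are the kernels whose feature space contains, for any closed set and any point outside it, a function vanishing on the set but not at the point.

Rudi et al. [4] end by suggesting that random features [5] could reduce the cost of the algorithm, as they do in supervised learning. Detectors of this kind are now in use, see Fang et al. [6]. The consistency theorem does not apply to them, because finitely many Fourier features span a space of analytic functions, which cannot be separating on a domain with interior points.

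In this paper we find exactly how far the suggestion can be taken. Section 2 lists the assumptions and section 3 defines the estimator. Section 4 proves the matching upper and lower bounds, and section 5 treats frequencies chosen by other rules. Two inequalities of Fourier analysis are proved in the Appendix.

### 1.1. Sketch of the Main Result and Previous Works

The filter damps the eigenvalues of the empirical covariance below $1/m_n$, and the kernel is approximated with $M_n$ random frequencies. Suppose that the input space has non-empty interior, that $m_n,M_n\to\infty$, and that $m_n=o(n)$. This includes the range $m_n=O(\sqrt n/\ln n)$ of [4]. We prove that the estimator is consistent for all distributions if and only if

$$\lim_{n\to\infty}\frac{M_n}{(\ln m_n)^a}=+\infty. \tag{1}$$

For the three separating kernels listed in [4], the exponent is as follows.

| Kernel | Spectral density, up to a constant | $a$ |
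|---|---|---|
| Abel | $(\gamma^2+\lvert\xi\rvert^2)^{-(d+1)/2}$ | $d+1$ |
| Sobolev, $s>d/2$ | $(1+\lvert\xi\rvert^2)^{-s}$ | $2s$ |
| $\ell_1$ | $\prod_{l=1}^d(\gamma^2+\xi_l^2)^{-1}$ | $2d$ |

The reason for the logarithm is that the estimator reconstructs a point from the data with coefficients of total size $O(m_n)$. We show that reconstructing a point across a gap of fixed width requires coefficients exponentially large in $M_n^{1/a}$, and that across a small gap such coefficients suffice.

The existing guarantees for random features concern other losses. Sriperumbudur and Szabó [7] approximate the kernel uniformly at rate $M^{-1/2}$. For plain Monte Carlo sampling, Bach [8], Rudi and Rosasco [9] and Avron et al. [10] use about $m\ln m$ features at regularization level $1/m$. Sriperumbudur and Sterge [11] bound the mean reconstruction error of Kernel PCA with polynomially many features. Condition (1) is only polylogarithmic in $m$, and we know of no earlier upper or lower bound for Hausdorff consistency. Lasserre and Pauwels [12] and Vu et al. [13] estimate supports with polynomial features, under regularity assumptions on the distribution. Their needle polynomials play the role of our test functions in section 4.1.

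Our upper bound uses a sampling inequality. It combines the Bernstein and Remez inequalities in the spirit of Kovrijkine [14], and is related to the random sampling theorem of Bass and Gröchenig [15].

The lower bound needs to control an exponential sum with $N$ terms at a point by its values elsewhere. The Turán–Nazarov lemma [16] and its multivariate version by Fontes-Merz [17] lose a factor $e^{O(N)}$ for generic frequencies. Lemma 3 loses only $e^{O(N^{1/d})}$ when the known values surround the point. This gain makes (1) sharp in every dimension.

## 2. MATHEMATICAL ASSUMPTIONS

We write $|\cdot|$ for the Euclidean norm, $\mathrm d_H$ for the Hausdorff distance, and $Q(x,t)=\{y:|y-x|_\infty\le t\}$. A finite measure $\nu$ has total variation $\|\nu\|_{\rm TV}$ and Fourier transform $\widetilde\nu(\xi)=\int e^{i\xi\cdot y}d\nu(y)$. Constants $c_1,c_2,\dots$ are positive, deterministic and local to each proof.

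### 2.1. Statistical Model

The input space $\mathcal D\subset\mathbb R^d$ is compact. The data $X_1,X_2,\dots$ are independent with distribution $P$, whose support is $C\subset\mathcal D$. We denote the empirical measure by $P_n$. An estimator $\widehat C_n$ is *universally strongly consistent* if $\mathrm d_H(\widehat C_n,C)\to0$ almost surely for every $P$. It is *universally weakly consistent* if the convergence holds in probability.

### 2.2. Random Feature Maps

Let $K(x,w)=\int e^{i\xi\cdot(x-w)}\rho(\xi)\,d\xi$, where $\rho$ is an even probability density.

**Assumption 1.** *There are $a>d$ and $A_\rho\ge1$ such that*

*(H1) $\rho(\xi)\ge A_\rho^{-1}(1+|\xi|)^{-a}$ for all $\xi$;*

*(H2) $\int_{\{\min_l|\xi_l|>B\}}\rho(\xi)\,d\xi\le A_\rho B^{d-a}$ for all $B\ge1$.*

The kernels in the table satisfy both conditions. For the first two, (H2) follows by integrating over $|\xi|>B$. For the third, the integral is a product of $d$ Cauchy tails.

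The frequencies $\omega_1,\omega_2,\dots$ are drawn independently from $\rho$, and independently of the data. All probabilities refer to both sequences. The feature map is

$$\Phi_M(x)=M^{-1/2}\big(\cos(\omega_j\cdot x),\ \sin(\omega_j\cdot x)\big)_{j\le M}\in\mathbb R^{2M},$$

so that $\|\Phi_M(x)\|=1$. For a real measure $\nu$ we put

$$\|\nu\|_M=\Big\|\int\Phi_M\,d\nu\Big\|=\Big(\frac1M\sum_{j\le M}|\widetilde\nu(\omega_j)|^2\Big)^{1/2}.$$

This seminorm is translation invariant and is at most $\|\nu\|_{\rm TV}$. From now on,

$$B=M^{1/a}.$$

### 2.3. Filter Function

**Assumption 2.** *The Borel functions $r_m:[0,1]\to[0,1]$, $m\ge1$, satisfy, for some $\kappa\ge1$,*

*(H3) $r_m(\sigma)\le\kappa m\sigma$;*

*(H4) $\sigma(1-r_m(\sigma))^2\le\kappa/m$.*

With $\kappa=2$ this covers the Tikhonov filter $m\sigma/(1+m\sigma)$, the soft cut-off $\min\{1,m\sigma\}$ and the Landweber filter $1-(1-\sigma)^{m+1}$. It also covers the hard cut-off $\mathbf 1_{\{\sigma\ge1/m\}}$, which is Kernel PCA retaining the eigenvalues that are at least $1/m$.

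## 3. THE ESTIMATOR

We apply the algorithm of [4] to $\Phi_M$, with $M=M_n$ and $m=m_n$ deterministic. Set

$$\widehat\mu_n=\int\Phi_M\,dP_n,\qquad v_x=\Phi_M(x)-\widehat\mu_n,\qquad \widehat T_n=\int v_y\otimes v_y\,dP_n(y).$$

The residual, the threshold and the estimator are

$$\widehat F_n(x)=(I-r_m(\widehat T_n))v_x,\qquad \widehat\tau_n=\max_{i\le n}\|\widehat F_n(X_i)\|,$$

$$\widehat C_n=\{x\in\mathcal D:\|\widehat F_n(x)\|\le\widehat\tau_n\}.$$

In section 4 the filter enters only through the next lemma.

**Lemma 1.** *Under Assumption 2, let $x\in\mathcal D$.*

*(a) There is a real function $b_x$ with $|b_x|\le5\kappa m$ and $\|\widehat F_n(x)\|=\|\delta_x-b_xP_n\|_M$.*

*(b) For every real function $b$ with $\int b\,dP_n=1$,*

$$\|\widehat F_n(x)\|\le\|\delta_x-bP_n\|_M+\sqrt{\kappa/m}\,\|b\|_{L^2(P_n)}.$$

*Proof:* By (H3), $r_m(\sigma)=\sigma g(\sigma)$ with $0\le g\le\kappa m$. Hence

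$$r_m(\widehat T_n)v_x=\int\langle g(\widehat T_n)v_x,v_y\rangle\,v_y\,dP_n(y).$$

The scalar factor has mean zero, so the last $v_y$ can be replaced by $\Phi_M(y)$. Since $\|v_y\|\le2$, (a) holds with $b_x(y)=1+\langle g(\widehat T_n)v_x,v_y\rangle$.

For (b), apply the contraction $S=I-r_m(\widehat T_n)$ to

$$v_x=\int\Phi_M\,d(\delta_x-bP_n)+\int b(y)v_y\,dP_n(y).$$

For every unit vector $u$, the Cauchy–Schwarz inequality and (H4) give

$$\Big|\int b(y)\langle v_y,Su\rangle\,dP_n(y)\Big|\le\|b\|_{L^2(P_n)}\langle\widehat T_nSu,Su\rangle^{1/2}\le\sqrt{\kappa/m}\,\|b\|_{L^2(P_n)}.\qquad\square$$

## 4. MAIN RESULTS

### 4.1. What the Features Can Separate

We first show that an isolated unit mass cannot be cancelled by a distant measure of moderate size. For the lower bound we also allow arbitrary masses on a fixed finite set $Z$. It is essential there that the exponent $\theta_0$ does not depend on $Z$.

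**Proposition 1.** *Assume (H1) and fix $t\in(0,1]$. There is $\theta_0>0$ with the following property. For every finite, possibly empty, set $Z\subset\mathbb R^d\setminus\{0\}$ there is $c>0$ such that, almost surely, for all large $M$,*

$$\|\delta_x+\nu'+\nu''\|_M\ge c.$$

*The bound holds simultaneously for all $x\in\mathcal D$, all real measures $\nu'$ on $\mathcal D\setminus Q(x,t)$ with $\|\nu'\|_{\rm TV}\le e^{\theta_0B}$, and all real measures $\nu''$ on $\mathcal D\cap(x+Z)$.*

*Proof:* Take $\beta$ from Lemma 2 in the Appendix, with $R=\max_{x\in\mathcal D}|x|+\sqrt d$. Put

$$\theta_0=\frac{t\beta}{50\sqrt d},\qquad k=\Big\lfloor\frac{t\beta B}{8e\sqrt d}\Big\rfloor,$$

so that $k\ge2\theta_0B$ for large $M$. Let $\nu=\delta_x+\nu'+\nu''$. We may assume $\|\nu\|_M\le1$.

The Gram matrix of $\Phi_M$ on $Z$ converges almost surely to that of $K$, which is invertible because $\rho>0$. By translation invariance, for large $M$,

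$$\|\nu''\|_{\rm TV}\le c_1\|\nu''\|_M\le c_1(2+e^{\theta_0B}).$$

Consequently

$$\|\nu\|_{\rm TV}\le c_2e^{\theta_0B}. \tag{2}$$

We now build a test function by the classical method of repeated convolution, see Hörmander [18]. Let $U_u$ be the uniform distribution on $Q(0,u)$. Its transform is real and even, with modulus at most $\min\{1,\sqrt d/(u|\xi|)\}$.

Let $\psi$ be the infinite convolution of the measures $U_{tj^{-3/2}/12}$, $j\ge1$. Let $\chi$ be the $k$-fold convolution of $U_{t/(4k)}$. Both are supported in $Q(0,t/4)$, and

$$|\widetilde\psi(\xi)|\le c_3e^{-\sqrt{|\xi|}}\ \text{ for all }\xi,\qquad |\widetilde\chi(\xi)|\le e^{-k}\ \text{ for }|\xi|\ge\beta B/2. \tag{3}$$

The first bound holds because, for large $|\xi|$, at least a constant times $|\xi|^{2/3}$ factors of $\widetilde\psi(\xi)$ have modulus at most $1/e$.

The measure $\psi*\psi*\chi$ has a continuous density $\varphi$ vanishing outside $Q(0,t)$. Since $\chi$ is centered with variance $O(1/k)$, we have $\widetilde\chi\to1$ pointwise. By dominated convergence,

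$$\lim_{M\to\infty}\varphi(0)=(2\pi)^{-d}\int\widetilde\psi(\xi)^2d\xi>0. \tag{4}$$

Fix $\zeta\in\mathbb R^d$ and set $h(\xi)=\widetilde\nu(\xi)\,\widetilde\psi(\xi-\zeta)\,\widetilde\chi(\xi-\zeta)$. This is the transform of a measure supported in the ball of radius $R$. Once $M$ is large and $\beta B\ge2|\zeta|$, Fourier inversion, Lemma 2 and (3) give

$$\Big|\int e^{i\zeta\cdot(y-x)}\varphi(y-x)\,d\nu(y)\Big|\le\|\widetilde\psi\|_{L^1}\|h\|_\infty\le c(\zeta)\big(\|\nu\|_M+e^{-k}\|\nu\|_{\rm TV}\big). \tag{5}$$

The function $q(w)=\prod_{z\in Z}\cos\big(\pi z\cdot w/(2|z|^2)\big)$ is a fixed finite combination of exponentials. It equals $1$ at the origin and vanishes on $Z$. By (5) and (2),

$$\varphi(0)=\int q(y-x)\varphi(y-x)\,d\nu(y)\le c_4\big(\|\nu\|_M+e^{-\theta_0B}\big).$$

Together with (4), this proves the claim. $\square$

### 4.2. Consistency

**Theorem 1.** *Assume (H1), (H3) and (H4). If $m_n\to\infty$ and (1) holds, then $\widehat C_n$ is universally strongly consistent. Moreover, for every $P$, almost surely,*

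$$\lim_{n\to\infty}\sup_{x\in C}\|\widehat F_n(x)\|=0, \tag{6a}$$

$$\liminf_{n\to\infty}\ \inf\big\{\|\widehat F_n(x)\|:x\in\mathcal D,\ Q(x,t)\cap C=\emptyset\big\}>0\quad\text{for all }t>0. \tag{6b}$$

*Proof:* Note that $M_n\to\infty$. It is enough to consider $t\in\{1,1/2,1/3,\dots\}$.

Cover $C$ by finitely many cubes $Q(y,t/2)$ with $y\in C$. Each has positive probability, and every $Q(x,t)$ with $x\in C$ contains one of them. So there is $p_t>0$ such that, almost surely, for large $n$,

$$P_n(Q(x,t))\ge p_t\qquad\text{for all }x\in C. \tag{7}$$

Lemma 1(b) with $b=\mathbf 1_{Q(x,t)}/P_n(Q(x,t))$ gives

$$\sup_{x\in C}\|\widehat F_n(x)\|\le\Big(\frac1{M_n}\sum_{j\le M_n}\min\{4,dt^2|\omega_j|^2\}\Big)^{1/2}+\Big(\frac{\kappa}{m_np_t}\Big)^{1/2}.$$

Let $n\to\infty$, using the law of large numbers, and then let $t\to0$. This proves (6a), and hence $\widehat\tau_n\to0$.

By (1), $5\kappa m_n\le\exp(\theta_0M_n^{1/a})$ for large $n$. If $Q(x,t)$ misses $C$, apply Lemma 1(a) and Proposition 1 with $Z=\emptyset$ and $\nu'=-b_xP_n$. This proves (6b).

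Thus, eventually, every point of $\widehat C_n$ is within $t\sqrt d$ of $C$. Conversely, $\widehat C_n$ contains the sample, so by (7) every point of $C$ is within $t\sqrt d$ of $\widehat C_n$. $\square$

### 4.3. What the Features Cannot Separate

The scale $B$ in Proposition 1 cannot be enlarged. However small $\theta$ is, coefficients of size $e^{\theta B}$ can bridge some gap whose width does not depend on $M$.

**Proposition 2.** *Assume (H2) and fix $\theta,t>0$. There are $\varepsilon>0$ and deterministic sets $G_M\subset\{y:\varepsilon\le|y|_\infty\le t\}$, with $\#G_M=O(B^{2d})$, such that the following holds. Almost surely, for all large $M$, there is a real measure $\lambda$ on $G_M$ with*

$$\lambda(G_M)=1,\qquad\|\lambda\|_{\rm TV}\le e^{\theta B},\qquad\|\delta_0-\lambda\|_M\le1/M.$$

*Proof:* Call a frequency *high* if all its coordinates exceed $B$ in modulus, and *low* otherwise. We obtain $\delta_0-\lambda$ as a convolution of two measures, one for each class.

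Choose $\eta\in(0,1]$ such that $2\eta\ln(4\cdot8^d)\le\theta$ and $u:=8^{-d-1}\eta\le t/5$. Put $J=\lceil\eta B\rceil$. Throughout, $M$ is large, and in particular $J\le2\eta B$.

*Low frequencies.* We use a polynomial familiar from the wavelet construction of Daubechies [19]:

$$p(z)=(1-z)^J\sum_{i=0}^{J-1}\binom{J+i-1}{i}z^i.$$

The sum is a Taylor polynomial of $(1-z)^{-J}$. Hence $p-1$ contains only the powers $z^J,\dots,z^{2J-1}$. The coefficients of the sum add up to $\binom{2J-1}{J-1}\le4^J$. Therefore the absolute values of the coefficients of $p$ add up to at most $8^J$, and $|p(e^{iw})|\le(4|w|)^J$ for real $w$.

With $\Delta=8^{-d-1}/B$, define a real measure $\nu_0$ on $\Delta\mathbb Z^d$ by

$$\widetilde\nu_0(\xi)=\prod_{l=1}^dp(e^{i\Delta\xi_l}).$$

It has total mass zero and total variation at most $8^{dJ}$. It has a unit atom at the origin, and its other atoms satisfy $u\le|y|_\infty\le4u$. At a low frequency $\omega$,

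$$|\widetilde\nu_0(\omega)|\le(4\cdot8^{-d-1})^J\,8^{(d-1)J}=16^{-J}. \tag{8}$$

*High frequencies.* By (H2), their number is binomial with mean at most $A_\rho B^d$. By Chernoff's bound, it exceeds $6A_\rho B^d$ with probability at most $2^{-6A_\rho B^d}$. This is summable in $M$, so we may assume that there are at most $6A_\rho B^d$ high frequencies. Put

$$\ell=\lceil(24A_\rho)^{1/d}B\rceil,\qquad k=\lfloor J/(8d)\rfloor,\qquad\Delta'=u/(4\ell).$$

Then $1\le k\le\ell$. Apply Lemma 3 to the vectors $\pm\Delta'\omega$ with $\omega$ high, of which there are at most $\ell^d/2$. Dilate the resulting measure by $\Delta'$ and subtract it from $\delta_0$. We obtain a real measure $\nu_1$ on $\Delta'\mathbb Z^d$ whose transform vanishes at every high frequency, with

$$\|\nu_1\|_{\rm TV}\le1+2(4\ell)^d2^J\le4^J. \tag{9}$$

It has a unit atom at the origin, and its other atoms satisfy $k\Delta'\le|y|_\infty\le u/2$. Since $k\Delta'$ has a positive limit, it eventually exceeds a fixed $\varepsilon\in(0,u/2]$.

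*Convolution.* Let $y_0$ and $y_1$ range over the lattice points just described as possible atoms of $\nu_0$ and $\nu_1$. Unless both are zero,

$$\varepsilon\le|y_0+y_1|_\infty\le5u\le t.$$

These sums form a deterministic set $G_M$ of cardinality $O(B^{2d})$, and $\nu_0*\nu_1=\delta_0-\lambda$ with $\lambda$ on $G_M$.

The convolution has total mass zero, so $\lambda(G_M)=1$. Its total variation is at most $(4\cdot8^d)^J\le e^{\theta B}$. Its transform vanishes at the high frequencies. By (8) and (9), the transform has modulus at most $4^{-J}\le1/M$ at the low ones. $\square$

### 4.4. The Lower Bound

We construct a distribution in stages. At each stage, a cloud of atoms makes the residual small at a fixed point outside the support. Meanwhile one rare atom keeps the threshold above that residual.

**Theorem 2.** *Under Assumptions 1 and 2, let $\mathcal D$ have non-empty interior. Suppose that $m_n,M_n\to\infty$, that $m_n=o(n)$, and that (1) fails. Then there are a distribution $P$, a point $x_0\in\mathcal D\setminus C$ and integers $n_1<n_2<\cdots$, all deterministic, such that*

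$$\mathbb P\big[x_0\in\widehat C_{n_j}\text{ for all large }j\big]=1.$$

*Proof:* There are $\alpha>0$ and an infinite set $\mathcal N$ of integers such that

$$\exp(\alpha M_n^{1/a})\le m_n\le n\qquad\text{for }n\in\mathcal N.$$

A translation changes $\Phi_M$ by an orthogonal map. We may therefore assume $Q(0,4t)\subset\mathcal D$ with $t\le1$, and take $x_0=0$.

Take $\theta_0$ from Proposition 1 and put $\theta=\min\{\theta_0,\alpha\}/5$. Take $\varepsilon$ and $G_M$ from Proposition 2. Fix distinct points $z_0,z_1,\dots$ with $3t\le|z_j|_\infty\le4t$.

*The distribution.* Start with $n_0=1$ and $Y_1=\{z_0\}$. At stage $j\ge1$ we are given $n_{j-1}$ and a finite set $Y_j\subset Q(0,t)\cup\{z_0,\dots,z_{j-1}\}$. Let $\eta_j$ be the constant $c$ of Proposition 1 for $Z=Y_j-z_j$. For $n\in\mathcal N$, with $m=m_n$ and $M=M_n$, define

$$w=\frac{e^{3\theta B}}m,\qquad w'=\frac1{\sqrt{nm}},\qquad \pi=w\sum_{y\in G_M}\delta_y+w'\delta_{z_j}.$$

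Choose $n=n_j>n_{j-1}$ in $\mathcal N$ so large that:

1. $\#G_M\le e^{\theta B}$ and $e^{-\theta B}+w'\le2^{-j}/n_{j-1}$;
2. with probability at least $1-2^{-j}$, the conclusions of Proposition 1 (for this $Z$) and Proposition 2 hold at this $M$;
3. $4e^{-2\theta B}+4\sqrt{m/n}\le2^{-j}$;
4. $20\kappa\sqrt{m/n}\le1$ and $20\kappa\le e^{\theta B}$;
5. $M^{-1}+\sqrt{2\kappa}\,e^{-\theta B/2}\le\eta_j/2$.

Call the resulting measure $\pi_j$, and set $Y_{j+1}=Y_j\cup G_M\cup\{z_j\}$. Since $m\ge e^{5\theta B}$, condition 1 bounds the mass of $\pi_j$ by $2^{-j}/n_{j-1}$.

Let $P$ be $\sum_j\pi_j$ together with the remaining mass, placed at $z_0$. Every atom of $P$ satisfies $|y|_\infty\ge\varepsilon$, so $0\notin C$.

*The sample at time $n=n_j$.* Generate each observation by selecting one of the weighted Dirac terms that define $P$. The probability of selecting any term from a later stage is at most

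$$n_j\sum_{i>j}2^{-i}/n_{i-1}\le2^{-j}.$$

The terms of $\pi_j$ have expected counts $nw\ge e^{3\theta B}$ and $nw'=\sqrt{n/m}$. By Chebyshev's inequality and conditions 1 and 3, all these counts lie between half and twice their means, except with probability $2^{-j}$.

Thus, with probability at least $1-3\cdot2^{-j}$, both propositions apply, the sample lies in $Y_{j+1}$, and

$$P_n(\{y\})\ge\frac w2\ \ (y\in G_M),\qquad P_n(G_M\setminus Y_j)\le2we^{\theta B},\qquad 0<P_n(\{z_j\})\le2w'. \tag{10}$$

We work on this event.

*The residual at the origin.* Take $\lambda$ from Proposition 2 and put $b=d\lambda/dP_n$. By (10),

$$\|b\|^2_{L^2(P_n)}\le2\|\lambda\|_{\rm TV}^2/w\le2me^{-\theta B}.$$

Lemma 1(b) and condition 5 give $\|\widehat F_n(0)\|\le\eta_j/2$.

*The threshold.* Consider the measure $\delta_{z_j}-b_{z_j}P_n$ of Lemma 1(a). By (10) and condition 4, its mass at $z_j$ is

$$g\ge1-10\kappa mw'\ge1/2.$$

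Write this measure as $g(\delta_{z_j}+\nu'+\nu'')$, with $\nu'$ on $G_M\setminus Y_j$ and $\nu''$ on $Y_j$. The set $G_M$ misses $Q(z_j,t)$, and

$$\|\nu'\|_{\rm TV}\le2\cdot5\kappa m\cdot2we^{\theta B}=20\kappa e^{4\theta B}\le e^{\theta_0B}.$$

Since $z_j$ is a sample point, Proposition 1 yields

$$\widehat\tau_n\ge\|\widehat F_n(z_j)\|\ge\eta_j/2\ge\|\widehat F_n(0)\|.$$

Hence $0\in\widehat C_{n_j}$ with probability at least $1-3\cdot2^{-j}$. The Borel–Cantelli lemma completes the proof. $\square$

Theorems 1 and 2 give the announced characterization.

**Corollary 1.** *Under Assumptions 1 and 2, let $\mathcal D$ have non-empty interior, $m_n,M_n\to\infty$ and $m_n=o(n)$. Then universal strong consistency, universal weak consistency and condition (1) are equivalent.*

For example, take the Abel kernel, the Tikhonov filter and $m_n=\lceil n^{1/3}\rceil$. The choice $M_n\sim(\ln n)^{d+1}\ln\ln n$ is universally strongly consistent. The choice $M_n\sim A(\ln n)^{d+1}$ is inconsistent for some distribution, however large $A$ is.

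## 5. OTHER CHOICES OF THE FREQUENCIES

One might hope to do better by importance sampling or quadrature. In this section the frequencies are arbitrary, and the factor $M^{-1/2}$ in $\Phi_M$ may be replaced by $\sqrt{p_j}$ for any probability vector $(p_j)$. Frequencies and weights may depend on $n$, but are independent of the data.

With $O((\ln m_n)^d)$ frequencies, no such choice preserves the margin (6b), even for a uniform distribution.

**Theorem 3.** *Under Assumption 2, let $\mathcal D=Q(0,1)$ and $A>0$. There is $t=t(A,d)\in(0,1/12]$ with the following property. If $P$ is uniform on $Q(0,1)\setminus Q(0,2t)$, $m_n\to\infty$, $m_n\le n$ and $M_n\le A(\ln m_n)^d$, then*

$$\lim_{n\to\infty}\mathbb E\int_{Q(0,t)}\|\widehat F_n(x)\|^2dx=0.$$

*Proof:* Put $\ell=\lceil(6A)^{1/d}\ln m\rceil$ and $k=\lceil12t\ell\rceil$. Choose $t$ so small that $2(4\ell)^d2^{8dk}\le m^{1/8}$ for large $m$.

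The coordinates of $\widehat F_n$ are exponential sums with the frequencies $0,\pm\omega_1,\dots,\pm\omega_M$, and $2M+1\le\ell^d/2$. Apply Lemma 3 on the lattice of spacing $1/(4\ell)$. It gives a measure $\lambda$ on $\{3t<|y|_\infty\le1/2\}$ such that

$$\|\lambda\|_{\rm TV}\le m^{1/8},\qquad\widehat F_n(x)=\int\widehat F_n(x+y)\,d\lambda(y).$$

If $x\in Q(0,t)$, all the points $x+y$ lie in $C$. Minkowski's inequality gives

$$\int_{Q(0,t)}\|\widehat F_n(x)\|^2dx\le2^dm^{1/4}\int\|\widehat F_n\|^2dP. \tag{11}$$

Let $S=I-r_m(\widehat T_n)$. By (H4), $\int\|\widehat F_n\|^2dP_n=\operatorname{Tr}(S^2\widehat T_n)\le2\kappa M/m$. Moreover, in terms of the Hilbert–Schmidt product,

$$\|\widehat F_n(x)\|^2=\langle S^2,\Phi_M(x)\otimes\Phi_M(x)\rangle_2-2\langle S^2\widehat\mu_n,\Phi_M(x)\rangle+\|S\widehat\mu_n\|^2,$$

where $\|S^2\|_2\le\sqrt{2M}$. Given the features, the empirical means of $\Phi_M$ and $\Phi_M\otimes\Phi_M$ have mean squared error at most $1/n$. Therefore

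$$\mathbb E\int\|\widehat F_n\|^2dP\le\frac{2\kappa M}m+\frac{\sqrt{2M}+2}{\sqrt n}=o(m^{-1/4}),$$

and (11) concludes the proof. $\square$

The exponent $d$ in Theorem 3 cannot be increased, by Theorem 1 for Sobolev kernels with $s$ close to $d/2$.

## 6. DISCUSSION

For the three separating kernels of [4], and throughout the range of regularization considered there, random features preserve universal consistency at polylogarithmic feature dimension. The necessary growth depends on the kernel. In particular, for $d\ge2$ the $\ell_1$-kernel needs a higher power of the logarithm than the Abel kernel.

These results are asymptotic, with dimension and bandwidth fixed. The distribution in Theorem 2 is atomic and depends on the sequences $m_n$ and $M_n$, so fewer features may suffice for Hausdorff consistency on regular classes. Theorem 3 concerns a regular distribution, but it proves only that the margin is lost. Finally, our hard cut-off is indexed by an eigenvalue level. We have not determined the threshold for Kernel PCA with a prescribed number of components.

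## APPENDIX

### A.1. A Sampling Inequality

We use three classical facts.

- **Bernstein's inequality** [20]. If $h$ is the transform of a complex measure supported in $\{|y|\le R\}$, its derivatives of order $k$ along any unit vector are bounded by $R^k\|h\|_\infty$.
- **The Remez inequality of Brudnyi and Ganzburg** [21]. If $p$ is a real polynomial of degree at most $k$ and $E$ is a subset of positive measure of a cube $Q\subset\mathbb R^d$, then $\sup_Q|p|\le(4d|Q|/|E|)^k\sup_E|p|$.
- **The Vapnik–Chervonenkis inequality** [22, Chapters 12–13]. There is an absolute constant $c_0$ with the following property. Take a space of real polynomials of dimension at most $V$, and $N\ge c_0V$ independent points with a common law. With probability at least $1-8e^{-N/c_0}$, every set $\{q>0\}$ with $q$ in the space has empirical frequency within $1/4$ of its probability.

**Lemma 2.** *Assume (H1) and fix $R>0$. There are $\beta,c>0$ such that, almost surely, for all large $M$, the transform $h$ of every complex measure supported in $\{|y|\le R\}$ satisfies*

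$$\|h\|_\infty\le c\Big(\frac1M\sum_{j\le M}e^{2\sqrt{|\omega_j|}}|h(\omega_j)|^2\Big)^{1/2}+\sup_{|\xi|>\beta B}|h(\xi)|.$$

*Proof:* For $u\in\mathbb Z^d$ put

$$t_u=(1+|u|)^{1/4},\qquad Q_u=Q(u,t_u),\qquad k_u=\lceil32e\,d^{3/2}Rt_u\rceil.$$

By (H1), $\rho\ge p_u\mathbf 1_{Q_u}/|Q_u|$ with $p_u=c_1t_u^d(1+|u|)^{-a}$. For fixed $u$, we can therefore realize the first $M$ frequencies so that a binomial number $N$ of them, with mean $Mp_u$, are independent and uniform on $Q_u$. Except with probability $e^{-Mp_u/8}$, we have $N\ge Mp_u/2$.

The polynomials of degree at most $2k_u$ form a space of dimension at most $c_2t_u^d$. Choose $\beta$ so small that

$$Mp_u/2\ge c_0c_2t_u^d\qquad\text{whenever }1+|u|\le2\beta B.$$

For such $u$, the Vapnik–Chervonenkis inequality shows that the following property fails with probability at most $9e^{-c_3Mp_u}$:

$(*)$ Every set $\{\xi\in Q_u:q(\xi)>0\}$ with $\deg q\le2k_u$ and volume at least $|Q_u|/2$ contains at least $Mp_u/8$ of the first $M$ frequencies.

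There are $O(B^d)$ such $u$, and each has $Mp_u\ge c_4B^{d/4}$. By the Borel–Cantelli lemma, almost surely, $(*)$ holds for all of them once $M$ is large.

Let $H=\|h\|_\infty>0$. If $\sup_{|\xi|>\beta B}|h|=H$, there is nothing to prove. Otherwise, after multiplying $h$ by a constant of modulus one, $h(\xi^*)=H$ for some $|\xi^*|\le\beta B$. Let $u$ be a lattice point nearest to $\xi^*$, and write $k=k_u$. Then $\xi^*\in Q_u$, and $1+|u|\le2\beta B$ for large $M$.

Let $p$ be the Taylor polynomial of $\operatorname{Re}h$ at $u$ of degree $k-1$. By Bernstein's inequality,

$$\sup_{Q_u}|\operatorname{Re}h-p|\le H\,\frac{(R\sqrt d\,t_u)^k}{k!}\le H(32d)^{-k}\le\frac H4(8d)^{-k}.$$

In particular $p(\xi^*)>H/2$. By the Remez inequality, the set

$$\{\xi\in Q_u:|p(\xi)|>\tfrac H2(8d)^{-k}\}$$

has volume at least $|Q_u|/2$. It is of the form required in $(*)$, and on it $|h|\ge\frac H4(8d)^{-k}$. Hence

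$$\frac1M\sum_{j\le M}e^{2\sqrt{|\omega_j|}}|h(\omega_j)|^2\ge H^2\,\frac{p_u}{128}\,(8d)^{-2k_u}\inf_{\xi\in Q_u}e^{2\sqrt{|\xi|}}.$$

The factor multiplying $H^2$ is bounded below uniformly in $u$, because $p_u$ decays polynomially and $k_u=O((1+|u|)^{1/4})$. $\square$

### A.2. A Turán-Type Inequality for Surrounded Points

We use **Mahler's inequality** [23]. If a nonzero polynomial $F$ in $d$ complex variables has degree at most $2k$ in each variable, then the absolute values of its coefficients add up to at most $2^{2dk}\exp\int_{\mathbb T^d}\ln|F|$. Integrals over the torus are normalized.

**Lemma 3.** *Let $1\le k\le\ell$ be integers and $\Gamma=\{y\in\mathbb Z^d:k<|y|_\infty\le2\ell\}$. Let $\xi_1,\dots,\xi_N\in\mathbb R^d$ be arbitrary, with $N\le\ell^d/2$. Every complex linear combination $f$ of the functions $e^{i\xi_j\cdot y}$ satisfies*

$$|f(0)|\le2(4\ell)^d\,2^{8dk}\max_\Gamma|f|. \tag{12}$$

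*Consequently there is a measure $\lambda$ on $\Gamma$ with $\|\lambda\|_{\rm TV}\le2(4\ell)^d2^{8dk}$ and $\widetilde\lambda(\xi_j)=1$ for all $j$. It can be chosen real if the set of frequencies is symmetric about the origin.*

*Proof:* On $\mathbb Z^d$, put $f_0=f\mathbf 1_{Q(0,k)}$ and $f_1=f\mathbf 1_\Gamma$. Let $\Lambda=\|f_0\|_1\ge|f(0)|$, which we may assume positive.

Consider the complex sequences $u$ supported in $\{0,\dots,\ell-1\}^d$ with $\widetilde u(-\xi_j)=0$ for all $j$. They form a space of dimension $D\ge\ell^d/2$, and each satisfies $f*u=0$.

On the support of $f_0*u$, the convolution $f*u$ involves only values of $f$ in $Q(0,2\ell)$. On that support, therefore, $f_0*u=-f_1*u$. Young's inequality and $\#\Gamma\le(4\ell+1)^d$ would already give a bound of the required form. In fact only points with $|y|_\infty\le\ell+k-1$ occur, and there are at most $(4\ell)^d$ of these. Thus

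$$\|f_0*u\|_2\le(4\ell)^d\,\|u\|_2\max_\Gamma|f|.$$

Let $u_1,\dots,u_D$ be an orthonormal basis of the space and put $W=\sum_i|\widetilde u_i|^2$. By Parseval's identity,

$$\int_{\mathbb T^d}W=D,\qquad\int_{\mathbb T^d}|\widetilde f_0|^2W\le D(4\ell)^{2d}\max_\Gamma|f|^2. \tag{13}$$

By Bessel's inequality, $W\le\ell^d\le2D$ everywhere.

The function $\ln(\Lambda/|\widetilde f_0|)$ is non-negative. By Mahler's inequality, its integral is at most $2dk\ln2$. Markov's inequality shows that the set $E=\{|\widetilde f_0|\le2^{-8dk}\Lambda\}$ has measure at most $1/4$. Hence $\int_{\mathbb T^d\setminus E}W\ge D/2$, and

$$\int_{\mathbb T^d}|\widetilde f_0|^2W\ge2^{-16dk}\Lambda^2D/2.$$

Comparison with (13) proves (12).

By (12), $f|_\Gamma\mapsto f(0)$ is a well-defined linear functional with the stated bound on its norm. The Hahn–Banach theorem extends it to a measure $\lambda$ on $\Gamma$. If the frequencies are symmetric, $\operatorname{Re}\lambda$ satisfies the same equations. $\square$

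## REFERENCES

1. Devroye L, Wise GL. Detection of abnormal behavior via nonparametric estimation of the support. *SIAM J Appl Math.* (1980) **38**:480–8.
2. Hoffmann H. Kernel PCA for novelty detection. *Pattern Recognit.* (2007) **40**:863–74.
3. De Vito E, Rosasco L, Toigo A. Learning sets with separating kernels. *Appl Comput Harmon Anal.* (2014) **37**:185–217.
4. Rudi A, De Vito E, Verri A, Odone F. Regularized kernel algorithms for support estimation. *Front Appl Math Stat.* (2017) **3**:23.
5. Rahimi A, Recht B. Random features for large-scale kernel machines. In: *Advances in Neural Information Processing Systems 20* (2007).
6. Fang K, Tao Q, Lv K, He M, Huang X, Yang J. Kernel PCA for out-of-distribution detection. arXiv:2402.02949 (2024).
7. Sriperumbudur BK, Szabó Z. Optimal rates for random Fourier features. arXiv:1506.02155 (2015).
8. Bach F. On the equivalence between kernel quadrature rules and random feature expansions. *J Mach Learn Res.* (2017) **18**(21):1–38.
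9. Rudi A, Rosasco L. Generalization properties of learning with random features. In: *Advances in Neural Information Processing Systems 30* (2017).
10. Avron H, Kapralov M, Musco C, Musco C, Velingker A, Zandieh A. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. In: *International Conference on Machine Learning* (2017).
11. Sriperumbudur BK, Sterge N. Approximate kernel PCA: computational versus statistical trade-off. *Ann Stat.* (2022) **50**:2713–36.
12. Lasserre JB, Pauwels E. The empirical Christoffel function with applications in data analysis. *Adv Comput Math.* (2019) **45**:1439–68.
13. Vu MT, Bachoc F, Pauwels E. Rate of convergence for geometric inference based on the empirical Christoffel function. arXiv:1910.14458 (2019).
14. Kovrijkine O. Some results related to the Logvinenko–Sereda theorem. *Proc Amer Math Soc.* (2001) **129**:3037–47.
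15. Bass RF, Gröchenig K. Relevant sampling of band-limited functions. *Illinois J Math.* (2013) **57**:43–58.
16. Nazarov FL. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St Petersburg Math J.* (1994) **5**:663–717.
17. Fontes-Merz N. A multidimensional version of Turán's lemma. *J Approx Theory* (2006) **140**:27–30.
18. Hörmander L. *The Analysis of Linear Partial Differential Operators I*. Berlin: Springer (1983).
19. Daubechies I. Orthonormal bases of compactly supported wavelets. *Comm Pure Appl Math.* (1988) **41**:909–96.
20. Boas RP. *Entire Functions*. New York, NY: Academic Press (1954).
21. Brudnyi YuA, Ganzburg MI. On an extremal problem for polynomials in $n$ variables. *Math USSR Izv.* (1973) **7**:345–56.
22. Devroye L, Györfi L, Lugosi G. *A Probabilistic Theory of Pattern Recognition*. New York, NY: Springer (1996).
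23. Mahler K. On some inequalities for polynomials in several variables. *J London Math Soc.* (1962) **37**:341–4.
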